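# Pseudo Value Functions Cost a Factor of the Horizon: Tight Bounds for Reward-Free Exploration in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of pseudo value functions, the regression targets that Zhang, Zhou and Gu introduced for reward-free exploration in linear mixture MDPs. Such a target is a binary function of the next state's feature vector, chosen without looking at earlier regression responses. We prove that every algorithm that plans from targets of this kind needs $\Omega(d^2H^3\epsilon^{-2})$ episodes, whatever its exploration policy, estimator and planner. Here $H$ is the horizon, $\epsilon$ is the accuracy, and the dimension $d$ is at least polylogarithmic. The bound is tight up to logarithms and exceeds the minimax rate by a factor of $H$. More generally, if the targets are chosen in $R$ adaptive rounds, the optimal number of episodes is
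$$\tilde\Theta\Big(\frac{d^2H^2}{\epsilon^2}+\frac{d^2H}{\epsilon}\Big(\frac{H^2}{\epsilon}\Big)^{1/(2^R-1)}\Big).$$
The matching algorithm divides the uncertainty of a target by an estimate of its variance. When this estimate is refreshed after every episode, it attains the minimax rate in polynomial time.

## 1 Introduction

In reward-free reinforcement learning (RL), an agent first explores without rewards and must then plan for a reward that is revealed afterwards [11]. This is an obstacle for value-targeted regression [5], which fits a model by predicting the value of the next state. During exploration there is no value function to predict.

Zhang, Zhou and Gu [19] resolved this for linear mixture MDPs by regressing on a *pseudo value function*, the bounded function whose expectation is currently the most uncertain. Their best bound is $\tilde O(H^4d(H+d)\epsilon^{-2})$ episodes, and they left the dependence on $H$ open. Chen et al. [6] reduced the exponent of $H$ to three with the same targets. The minimax rate $\tilde\Theta(d^2H^2\epsilon^{-2})$ was reached only by abandoning these targets, with an oracle that optimizes jointly over policies, models and rewards [18].

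Both later papers observe that the law of total variance does not apply to pseudo value functions. This is an obstacle to one proof technique. It leaves open whether better bonuses, regression weights or planners would recover the last factor of $H$. We show that they cannot, and we identify what has to change. Our contributions are as follows.

- We prove an $\Omega(d^2H^3\epsilon^{-2})$ lower bound for all algorithms that plan from binary, feature-based targets chosen independently of the responses. This class contains both algorithms of [19]. The bound holds even if the reward is known in advance. The factor $H^3$ persists when a target may take $\exp(\tilde\Omega(d))$ values.
- We determine the sample complexity when targets are chosen in $R$ rounds. Two rounds give the minimax rate for $\epsilon\le\sqrt H$. When $\epsilon$ is proportional to $H$, no constant number of rounds does.
- We give a variance-normalized pseudo value function that attains these bounds. To our knowledge, it yields the first minimax-optimal reward-free algorithm for linear mixture MDPs that runs in time polynomial in the size of the feature map.
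- As a by-product, we find the minimax rate for estimating a mixture in Hellinger distance from one-bit messages sent in $R$ rounds.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|x\|_\Sigma^2=x^\top\Sigma x$ and $\iota=\log(dH^2/\epsilon)$. For a distribution $p$, the mean and variance of $V$ are $pV$ and $\mathrm{Var}_pV$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the problem parameters, but no dependence on the numbers of states and actions.

## 2 Related Work

**Reward-Free Exploration in Linear Mixture MDPs.** Table 1 lists the closest results. Variance-weighted regression for this model is due to Zhou, Gu and Szepesvári [21]. Our weights also contain an uncertainty term, an idea of Zhou and Gu [20]. Work on deployment efficiency, such as [17], limits how often the *policy* changes. We leave the policy unrestricted and limit only the choice of targets.

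| Result | Episodes | Rounds of targets |
|---|---|---|
| UCRL-RFE [19] | $\tilde O(d^2H^5\epsilon^{-2})$ | 1 |
| UCRL-RFE+ [19] | $\tilde O(d(d+H)H^4\epsilon^{-2})$ | 1 |
| Algorithm 1 of [6] | $\tilde O(d^2H^3\epsilon^{-2})$ | 1 |
| HF-UCRL-RFE++ [18], with an oracle | $\tilde O(d^2H^2\epsilon^{-2})$ | unrestricted |
| Lower bound [18] | $\tilde\Omega(d^2H^2\epsilon^{-2})$ | unrestricted |
| **Lower bound (Theorem 4.1)** | $\Omega(d^2H^3\epsilon^{-2})$ | 1 |
| **Theorems 4.2 and 5.2** | the rate in the abstract | $R$ |
| **Theorem 5.3**, polynomial time | $\tilde O(d^2H^2\epsilon^{-2})$ | unrestricted |

*Table 1: Time-homogeneous transitions and rewards in $[0,1]$. The homogeneous rate of [6] is stated in a footnote there.*

**Estimation under Communication Constraints.** A binary response is a one-bit message about the next state. Interaction does not improve the one-bit rate for simple binary testing [12] or for scalar mean estimation [13]. It does help for sparse estimation [3] and for learning linear models [7].

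We use three ideas from this area and its neighbors. One bit must divide its information among the coordinates of the parameter [2, 9]. Threshold sets preserve Hellinger distance up to logarithms [16]. Lopsided set disjointness has no large rectangles of disjoint pairs [14]. The exponents $1-2^{-j}$ in our construction are familiar from batched bandits [8].

## 3 Preliminaries

We consider episodic MDPs with finite state and action sets $\mathcal S,\mathcal A$ of arbitrary size. The horizon is $H$, the initial distribution is $\mu$, and the rewards are $r_h:\mathcal S\times\mathcal A\to[0,1]$. Exploration lasts $K$ episodes, or $n=KH$ transitions.

**Definition 3.1 (Linear mixture MDP).** The kernel is $P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, where $\phi$ is known and $\theta^*\in\mathbb R^d$ satisfies $\|\theta^*\|_2\le B$. The vectors $\psi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$ satisfy $\|\psi_f(s,a)\|_2\le1$ for all $f:\mathcal S\to[0,1]$.

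We write $\psi_U$ when $f$ is the indicator of $U$. Since $\langle\psi_{\mathcal S},\theta^*\rangle=1$, we have $B\ge1$. A parameter is *valid* if it defines a transition kernel.

An algorithm *$(\epsilon,\delta)$-learns* if, for every $\theta^*$ and $r$, its output $\pi$ satisfies $\mathbb E_{s\sim\mu}[V_1^*(s;r)-V_1^\pi(s;r)]\le\epsilon$ with probability at least $1-\delta$.

The *table* of a pair $(s,a)$ is the multiset of nonzero vectors $\phi(s'|s,a)$, $s'\in\mathcal S$.

**Definition 3.2 ($R$-round algorithm).** The episodes are divided in advance into $R$ consecutive rounds. The algorithm has a random seed and three components, each of which may depend on the whole feature map.

1. The *explorer* chooses actions using everything observed so far.
2. At step $t$, the *target rule* chooses a map $g_t:\mathbb R^d\to[N]$. It may use the seed, the tables of the pairs visited up to and including step $t$, and the responses of earlier rounds. If the next state is $s_t'$, the *response* is $y_t=g_t(\phi(s_t'|s_t,a_t))$.
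3. The *planner* computes a policy from the reward, the seed, and all the tables and responses.

Unless stated otherwise, $N=2$.

The pseudo value function of [19] is
$$u_h^k\in\arg\max_{f:\mathcal S\to[0,H-h]}\|\psi_f(s_h^k,a_h^k)\|_{\Sigma_k^{-1}},\tag{1}$$
where $\Sigma_k$ is the regularized covariance matrix of the vectors $\psi_u$ from earlier episodes. We break ties in (1) lexicographically in $\psi_f$.

**Proposition 3.3.** UCRL-RFE and UCRL-RFE+ are one-round algorithms.

**Remark 3.4.** They remain one-round algorithms under any change to the exploration reward, the bonuses, the weights of the final regression, or the planner. Definition 3.2 excludes targets that use the identity of a state beyond its feature vector, as true value functions may. Feeding estimated variances back into (1) requires further rounds.

## 4 Hard Instances and Main Results

### 4.1 Construction

The environment emits independent symbols from an unknown distribution $p$. An action is a guess of $p$. The agent dies if the next symbol is impossible under its guess.

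Fix integers $m,D\ge1$ and $\ell\ge2$, and let $\kappa=\ell R$. A symbol is a triple
$$x=(i,\xi,\chi)\in\mathcal X=[m]\times\{0,1\}^{R\times D}\times\{\pm1\},$$
and we call $i$ its *group*. Under the base distribution $\nu$, all coordinates are independent, $i$ and $\chi$ are uniform, and each bit of $\xi$ has mean $1/\kappa$.

The unknown parameter consists of *signs* $\sigma\in\{\pm1\}^m$ and *masks* $J_{i,j}\in[D]^\ell$ for $i\in[m]$ and $j\in[R]$. All groups share their first mask, so $J_{1,1}=\dots=J_{m,1}$. Given positive weights $\eta_1,\dots,\eta_{R+1}$ that sum to one, define
$$M_j(x)=R\sum_{l=1}^{\ell}\xi_{j,J_{i,j}(l)}\quad(j\le R),\qquad M_{R+1}(x)=1+\sigma_i\chi,\qquad p=\nu\sum_{j=1}^{R+1}\eta_jM_j .$$
Each $M_j$ has mean one within each group. Thus $p$ is a mixture of the distributions $\nu M_j$, which we call *levels*.

The states are $(z,x)\in\{0,1\}\times\mathcal X$. The reward is $z$, and the initial state is fixed with $z=1$. An action is a candidate parameter $a=(J',\sigma')$. Let $F_a$ be the set of symbols that have probability zero under $a$. After action $a$, the state $(z,x)$ moves to
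$$\big(z\cdot\mathbf 1\{x'\notin F_a\},\ x'\big),\qquad x'\sim p.$$

The correct guess earns $H$. Wrong signs cause death with probability of order $\eta_{R+1}$ per step, so we take $\eta_{R+1}$ of order $\epsilon/H^2$. A target supported where the other levels vanish could read the signs with very little noise. However, that region depends on the masks. We show that a target chosen without knowing the $j$-th mask suffers the noise of level $j$, so that each round can remove only one level.

### 4.2 Lower bound of sample complexity

In both theorems, $c$ and $C$ are positive absolute constants, $H\ge2$, and $0<\epsilon\le H/768$. The instances have $B=\sqrt d$ and a single known reward.

**Theorem 4.1 (One round).** Let $N\ge2$ and $d\ge C\iota(\iota+\log N)$. There is a class of linear mixture MDPs on which every one-round algorithm with $N$ response values that $(\epsilon,1/3)$-learns must use
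$$K\ge\frac{c\,d^2H^3}{\min\{N,d\}\,\epsilon^2}.$$

**Theorem 4.2 ($R$ rounds).** Let $R\le\iota$ and $d\ge CR^2\iota^2$. There is a class of linear mixture MDPs on which every $R$-round algorithm that $(\epsilon,1/3)$-learns must use
$$K\ge\frac{c}{R^7\iota^6}\cdot\frac{d^2H}{\epsilon}\Big(\frac{H^2}{\epsilon}\Big)^{1/(2^R-1)}.$$

**Remark 4.3.** By Proposition 3.3, the approach of [19] can be improved from $H^5$ to $H^3$ and no further. That paper also suggests state aggregation for large state spaces. Suppose next states are clustered by their feature vectors, possibly at random, and the planner sees the entire cluster label. Theorem 4.1 still gives $\Omega(dH^3\epsilon^{-2})$ with as many as $\exp(\Omega(d/\iota))$ clusters.

## 5 Matching Algorithm with Variance-Normalized Targets

### 5.1 Regression module

A set $U\subseteq\mathcal S$ is *admissible* at $(s,a)$ if membership of $s'$ depends only on $\phi(s'|s,a)$. Assume $n\ge3$, and set
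$$\beta=8\sqrt{d\log(9Bn)+\log(4/\delta)}.$$

A regression maintains $\Sigma$ and $b$, initially $B^{-2}I$ and $0$. Before each episode it selects a valid $\theta$ in the ellipsoid $\{\theta:\|\theta-\Sigma^{-1}b\|_\Sigma\le\beta\}$, or any valid $\theta$ if the ellipsoid contains none. At each pair $(s,a)$ it defines a width and a variance bound,
$$w(U)=\beta\|\psi_U\|_{\Sigma^{-1}},\qquad v(U)=\min\{1,\ \langle\psi_U,\theta\rangle+2w(U)+1/n\}.$$

Given a weight function $\bar v$, the target at $(s,a)$ is the indicator of an admissible set that maximizes the *score*
$$\min\{1,\ w(U)^2/\bar v(U)\}.\tag{2}$$
Ties are broken using the table. At the end of the episode, each transition adds $\psi_U\psi_U^\top/\bar v(U)$ to $\Sigma$ and $\psi_U\mathbf 1\{s'\in U\}/\bar v(U)$ to $b$. For $\bar v\equiv1$, rule (2) is rule (1) up to scaling and truncation.

### 5.2 Exploration and planning phases

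**Algorithm VN-RFE($R$).** Divide the episodes into $R$ equal rounds, and run two separate regressions.

- The *live* regression uses its current $v$ as $\bar v$. Let $P_k$ be its model in episode $k$, and let $e_k(s,a)$ be the score of its target.
- The *frozen* regression uses $\bar v=v^{(j-1)}$ throughout round $j$. Here $v^{(0)}\equiv1$, and $v^{(j)}$ is its own variance bound at the end of round $j$. Let $c_k(s,a)$ be the score of its target.

In episode $k$, put $r^k=e_k+c_k$ and $W_{H+1}=0$. Execute the greedy policy $\pi_k$ of the recursion
$$W_h(s)=\max_a\Big\{1-\exp(-r^k(s,a))\big(1-[P_kW_{h+1}](s,a)\big)\Big\}.\tag{3}$$
In the planning phase, return an optimal policy for the final model of the frozen regression.

This is an $R$-round algorithm. The live regression serves only the explorer, and within a round the frozen $\Sigma$ does not depend on that round's responses.

**Algorithm VN-RFE.** Omit the frozen regression, set $c_k=0$, and plan in the final model of the live regression.

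### 5.3 Implementation details

The $\ell_1$ surrogate for (1) proposed in [19] costs a factor of $d$ in their bounds. It is also an $\ell_\infty\to\ell_1$ operator norm, which is NP-hard for general matrices [4]. We use Nesterov's semidefinite relaxation [15] instead.

**Lemma 5.1.** For the live regression, (2) can be maximized within a factor $\Lambda=O(\log^2n)$, with probability $1-\delta'$, in time polynomial in $|\mathcal S|,d,n$ and $\log(1/\delta')$.

As usual, we count arithmetic operations and treat convex programs as solvable in polynomial time.

### 5.4 Sample complexity

Let $0<\epsilon\le H$. Both guarantees below hold with probability $1-\delta$ for all rewards simultaneously.

**Theorem 5.2.** VN-RFE($R$) returns an $\epsilon$-optimal policy with
$$K=\tilde O\Big(R\Big[\frac{d^2H^2}{\epsilon^2}+\frac{d^2H}{\epsilon}\Big(\frac{H^2}{\epsilon}\Big)^{1/(2^R-1)}\Big]\Big).$$

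**Theorem 5.3.** VN-RFE, implemented with Lemma 5.1, returns an $\epsilon$-optimal policy with $K=\tilde O(d^2H^2\epsilon^{-2})$. Its running time is polynomial in $|\mathcal S|,|\mathcal A|,d,H,K$.

**Remark 5.4.** The first term of Theorem 5.2 is necessary for all algorithms [18, Corollary 5.8]. The second is necessary by Theorem 4.2. For $R=2$, the second term is $d^2H^{5/3}\epsilon^{-4/3}$, which is dominated by the first exactly when $\epsilon\le\sqrt H$. For $\epsilon=H/768$, the complexity is $\tilde\Theta(d^2H^{1/(2^R-1)})$.

The same arguments settle a problem in distributed estimation. Each of $n$ users holds an independent sample from an unknown mixture $p$ of $d$ known distributions on a finite set. Each user sends one bit. The users are split in advance into $R$ rounds, and their quantizers may depend on public randomness and on the bits of earlier rounds.

**Corollary 5.5.** Let $n\ge d^2$, $R\le\log n$ and $d\ge CR^2\log^2n$. In the worst case over such mixtures, the smallest error $\sum_x(\sqrt{\hat p(x)}-\sqrt{p(x)})^2$ achievable with probability $2/3$ is $\tilde\Theta\big((d^2/n)^{1-2^{-R}}\big)$.

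## 6 Conclusion

Planning from the pseudo value functions of [19] has optimal sample complexity $\tilde\Theta(d^2H^3\epsilon^{-2})$. The extra factor of $H$ arises because the targets ignore the responses. Letting them depend on a variance estimate removes it, and we have determined how often that estimate must be refreshed. Our lower bounds require a polylogarithmic dimension. The exact exponent of $H$ for constant $d$ remains open.

## A Proofs of Lower Bounds

### A.1 Proof of Proposition 3.3

For $h=H$ the target is zero. For $h<H$, let $u$ maximize (1), and put $\psi=\psi_u$. The squared objective is strictly convex in each coordinate $f(s')$ with $\phi(s'|s,a)\ne0$. Hence $u(s')\in\{0,H-h\}$ at such states. Moving this coordinate to the other endpoint cannot increase the objective. Expanding the square therefore gives
$$u(s')=(H-h)\,\mathbf 1\{\langle\Sigma_k^{-1}\psi,\phi(s'|s,a)\rangle>0\}.$$
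The vector $\psi$ is determined by $\Sigma_k$ and the current table. By induction, $\Sigma_k$ is determined by the earlier tables.

Both planners use only the final $\Sigma$ and the sum of the vectors $\psi_u\,u(s')$. The additional regressions of UCRL-RFE+ affect only its explorer. ∎

### A.2 Verification of the MDP structure

Consider the following distributions on $\mathcal X$:

- $\kappa\xi_{1,l}\,\nu$ for $l\in[D]$;
- $m\mathbf 1\{i=i_0\}\kappa\xi_{j,l}\,\nu$ for $i_0\in[m]$, $2\le j\le R$ and $l\in[D]$;
- $2m\mathbf 1\{i=i_0,\chi=\chi_0\}\,\nu$ for $i_0\in[m]$ and $\chi_0=\pm1$.

There are $d_0=D+(R-1)mD+2m$ of them, and every $p$ is a convex combination of them. We will ensure $d_0\le d$. Let $\mathbf b(x)\in\mathbb R^d$ list their values at $x$, padded with zeros, and set
$$\phi\big((z',x')\,|\,(z,x),a\big)=\mathbf 1\big\{z'=z\mathbf 1\{x'\notin F_a\}\big\}\,\mathbf b(x')/\sqrt d .$$
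Each coordinate of $\psi_f$ lies in $[0,1/\sqrt d]$, and $\theta^*$ is $\sqrt d$ times a probability vector. So Definition 3.1 holds with $B=\sqrt d$.

All pairs have the same table, and the symbols are independent of the actions. Consequently, for any explorer, the responses are functions of $n$ independent samples from $p$. The function applied to each sample depends only on the seed and the responses of earlier rounds.

### A.3 Proof of Theorems 4.1 and 4.2

Draw the shared first mask, the other masks and the signs independently and uniformly. For $j\le R$, define
$$\Delta_j=\kappa\sum_{j<l\le R}\eta_l+\eta_{R+1},\qquad\gamma=\max_{j\le R}\Delta_j^2/\eta_j .$$
The next lemma says that the signs stay hidden, even if the masks are revealed after exploration.

**Lemma A.1.** Suppose that
$$\text{(a)}\ \ n\gamma\min\{N,m\}\le10^{-6}m^2,\qquad\text{(b)}\ \ n\kappa\big(2^{-\ell}+Ne^{-D/(128\kappa)}\big)\le10^{-6}.$$
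Let $\hat\sigma$ be any randomized function of the seed, the responses and the masks. Then $\frac1m\sum_i\Pr(\hat\sigma_i\ne\sigma_i)\ge0.45$.

*Proof of Theorems 4.1 and 4.2.*

**Weights.** Let $\eta=384\epsilon/H^2$, so that $\eta\le1/(2H)\le1/4$. Put $g=\eta^{1/(1-2^{-R})}$ and $\rho_j=g^{1-2^{1-j}}$. The sequence $\rho_j$ decreases from $\rho_1=1$ to $\rho_{R+1}=\eta$, and $\rho_{j+1}^2/\rho_j=g$.

Set $\eta_{R+1}=\eta$ and $\eta_j=\rho_j/(2R)$ for $2\le j\le R$. The remaining weight $\eta_1$ is at least $1/4$. For all $j\le R$ we have $\eta_j\ge\rho_j/(4R)$ and $\Delta_j\le\kappa\rho_{j+1}$. Therefore
$$\gamma\le4R\kappa^2g,\qquad\text{and}\qquad\gamma\le4\eta^2\ \text{ when }R=1.$$

**Sizes.** Let $\ell=\lceil C_1\iota\rceil$ and $D=\lceil128\kappa(\ell+\log N)\rceil$. For a large absolute constant $C_1$, condition (b) holds whenever $n\le e^{2\iota}$ and $R\le\iota$.

- For Theorem 4.1, take $m=\lfloor d/4\rfloor$. The assumption on $d$ gives $D\le d/2$, so $d_0\le d$. Condition (a) holds if $n\le10^{-6}m^2/(4\eta^2\min\{N,m\})$.
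- For Theorem 4.2, take $m=\lfloor d/((R+2)D)\rfloor$. Then $d_0\le d$ and $m=\Omega(d/(R^2\iota^2))$. Condition (a) holds if $n\le10^{-6}m^2/(8R\kappa^2g)$.

Since $g\ge\eta^2$, both thresholds are at most $d^2/\eta^2\le e^{2\iota}$. After division by $H$, they are at least the bounds claimed for $K$. It remains to show that an algorithm fails when (a) and (b) hold.

**From signs to values.** Fix the parameter and the output policy, which may be randomized and history dependent. Run the policy for one episode, generating each symbol by first drawing its level. Let $\tau$ be the first step that draws level $R+1$, and let $H_0=\lfloor H/2\rfloor$. Since $\eta H_0\le1$,
$$\Pr(\tau\le H_0)\ge\eta H_0/2\ge\eta H/6.$$

Condition on $\tau\le H_0$, and let $\hat\sigma$ be the signs of the action taken at step $\tau$. The law of $\tau$ and of the earlier symbols depends on the masks but not on $\sigma$. So $\hat\sigma$ is a guess of the kind allowed in Lemma A.1. Let $Z\in[0,1]$ be its expected fraction of wrong signs, given the parameter and the policy. Then $\mathbb EZ\ge0.45$.

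The symbol at step $\tau$ has a uniform group $i$, sign $\chi=\sigma_i$, and independent bits of mean $1/\kappa$. It is fatal if $\hat\sigma_i\ne\sigma_i$ and the bits named by the guessed masks all vanish. There are at most $\kappa$ such bits, so they vanish with probability at least $(1-1/\kappa)^\kappa\ge1/4$. Being dead after step $\tau\le H_0$ loses at least $H/2$. Hence
$$V_1^*-V_1^\pi\ge\frac H2\cdot\frac{\eta H}{6}\cdot\frac Z4=8\epsilon Z.$$
Finally, $\Pr(Z>1/8)\ge(0.45-1/8)/(7/8)>1/3$. So for some parameter, the algorithm fails with probability greater than $1/3$. ∎

## B Missing Proofs in Appendix A

We need two lemmas. The first is a rectangle bound of the kind used for lopsided disjointness. It says that a set of non-negligible mass cannot avoid the support of a random level.

**Lemma B.1.** Let $\xi_1,\dots,\xi_D$ be independent bits of mean $1/\kappa$, and let $A$ be an event with $\Pr(A)\ge e^{-D/(128\kappa)}$. For all but a $2^{-\ell}$ fraction of $J\in[D]^\ell$,
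$$\mathbb E\Big[R\sum_{l\le\ell}\xi_{J(l)}\,\Big|\,A\Big]\ge1/4.$$

The second is a change of measure in the spirit of the Hellinger chain rule [10]. We also use it for the upper bounds.

**Lemma B.2.** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence $Y_1,\dots,Y_T$, with one-step kernels $p_t,q_t$. Let $a_t,z_t\ge0$ be functions of $Y_1,\dots,Y_{t-1}$. Suppose that, at every history and for every $[0,1]$-valued $V$,
$$|(p_t-q_t)V|\le\sqrt{a_t\mathrm{Var}_{p_t}V}+z_t .$$
Then, for every $[0,1]$-valued function $F$ of the sequence and every $\lambda\in(0,1]$,
$$\mathbb E_{\mathbb Q}F\le(1+\lambda)\mathbb E_{\mathbb P}F+5\,\mathbb E_{\mathbb P}\min\Big\{1,\sum_t(a_t/\lambda+z_t)\Big\}.$$

### B.1 Proof of Lemma A.1

Fix the seed. Given the parameter, let $\mathbb P$ be the law of the responses.

**A comparison process.** Let $q_{i,j}$ be obtained from $p$ by replacing $M_l$ with $1$ for all $l>j$, in group $i$ only. This is a distribution, and $|p-q_{i,j}|\le\Delta_j\nu$ on group $i$. Let $\mathbb Q_i$ be the law of the responses when the symbols of each round $j$ are drawn from $q_{i,j}$. Under the prior and $\mathbb Q_i$, two facts hold.

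1. The responses and masks are jointly independent of $\sigma_i$. So $\hat\sigma_i\ne\sigma_i$ with probability $1/2$.
2. Every target of round $j$ is independent of $J_{i,j}$. For $j=1$, the target is fixed. For $j\ge2$, none of $q_{i,1},\dots,q_{i,j-1}$ involves $J_{i,j}$.

**One step.** Consider step $t$ in round $j$. Its target partitions $\mathcal X$ into cells $A_y$, $y\in[N]$. Let $A_{y,i}$ be the part of $A_y$ in group $i$. Call a nonempty part *covered* if $\mathbb E_\nu[M_j\mid A_{y,i}]\ge1/4$. In that case $p(A_{y,i})\ge\eta_j\nu(A_{y,i})/4$, and so
$$\frac{(p(A_y)-q_{i,j}(A_y))^2}{p(A_y)}\le\frac{\Delta_j^2\nu(A_{y,i})^2}{p(A_y)}\le4\gamma\,\nu(A_{y,i})\frac{p(A_{y,i})}{p(A_y)} .$$
For a $[0,1]$-valued function $V$ of the response, subtract its mean under $p$. Apply Cauchy–Schwarz to the covered cells and $\Delta_j\le\kappa$ to the others. The hypothesis of Lemma B.2 then holds with
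$$a_{t,i}=4\gamma\sum_{y:\,p(A_y)>0}\nu(A_{y,i})\frac{p(A_{y,i})}{p(A_y)},\qquad z_{t,i}=\kappa\sum_{y:\,A_{y,i}\text{ not covered}}\nu(A_{y,i}).$$

We can bound $\sum_ia_{t,i}$ using either $\nu(A_{y,i})\le1/m$ or $p(A_{y,i})\le p(A_y)$. This gives $\sum_ia_{t,i}\le4\gamma\min\{N,m\}/m$. By (a), on every path,
$$\frac1m\sum_i\sum_ta_{t,i}\le4\cdot10^{-6}.\tag{4}$$

Within group $i$, the parts of conditional $\nu$-mass below $e^{-D/(128\kappa)}$ have total mass at most $Ne^{-D/(128\kappa)}$. By Fact 2 and Lemma B.1, each other part fails to be covered with probability at most $2^{-\ell}$. By (b), under the prior and $\mathbb Q_i$,
$$\mathbb E\sum_tz_{t,i}\le10^{-6}.\tag{5}$$

**Change of measure.** Let $\zeta=0.002$. Let $\mathbb Q_i'$ use the kernel of $\mathbb Q_i$ at step $t$ if $\sum_{s\le t}z_{s,i}\le\zeta$, and the kernel of $\mathbb P$ otherwise. It agrees with $\mathbb Q_i$ on the paths where $\sum_tz_{t,i}\le\zeta$. By Fact 1, (5) and Markov's inequality, $\hat\sigma_i$ errs with probability at least $0.4995$ under the prior and $\mathbb Q_i'$.

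For each parameter, apply Lemma B.2 to $\mathbb P$ and $\mathbb Q_i'$ with $\lambda=0.01$. Take $F$ to be the conditional probability that $\hat\sigma_i\ne\sigma_i$ given the responses. For this pair of laws, the additive terms sum to at most $\zeta$. Averaging over the prior and over $i$, and using (4),
$$0.4995\le\frac{1.01}{m}\sum_i\Pr(\hat\sigma_i\ne\sigma_i)+5(0.0004+0.002).$$
The lemma follows. ∎

### B.2 Proof of Lemma B.1

Let $I=\{l:\mathbb E[\xi_l|A]<1/(2\kappa)\}$. By Jensen's inequality, independence and $1-1/e>5/8$,
$$e^{-|I|/(2\kappa)}\le\mathbb E\big[e^{-\sum_{l\in I}\xi_l}\,\big|\,A\big]\le e^{-5|I|/(8\kappa)}/\Pr(A).$$
Thus $|I|\le D/16$. The fraction of $J$ with at least $\ell/2$ entries in $I$ is at most $2^\ell16^{-\ell/2}=2^{-\ell}$. For every other $J$, the conditional mean is at least $R(\ell/2)/(2\kappa)=1/4$. ∎

### B.3 Proof of Lemma B.2

Let $V_t$ be the expectation of $F$ when $Y_1,\dots,Y_t$ is continued with the kernels of $\mathbb Q$. Put $b_t=a_t/\lambda+z_t$ and $G(x)=x+\lambda x^2$. The function $G$ is $3$-Lipschitz on $[0,1]$, and $V_{t-1}=q_tV_t$. Hence
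$$G(V_{t-1})\le G(p_tV_t)+3\sqrt{a_t\mathrm{Var}_{p_t}V_t}+3z_t\le G(p_tV_t)+\lambda\mathrm{Var}_{p_t}V_t+3b_t=p_tG(V_t)+3b_t .$$

Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}b_s\le1$. It is a stopping time because $b_t$ is predictable. Optional stopping gives
$$\mathbb E_{\mathbb Q}F\le G(V_0)\le\mathbb E_{\mathbb P}\Big[G(V_\tau)+3\sum_{t\le\tau}b_t\Big].$$
Now $G(V_\tau)\le(1+\lambda)F+2\cdot\mathbf 1\{\tau<T\}$. Both $\mathbf 1\{\tau<T\}$ and $\sum_{t\le\tau}b_t$ are at most $\min\{1,\sum_tb_t\}$, which proves the claim. ∎

## C Proofs of Upper Bounds

Let $L=1024\log^2n$. Let $\Lambda$ be the approximation factor for the live target, with $\Lambda=1$ in Theorem 5.2. We use three lemmas. The first shows that the ellipsoids are confidence sets.

**Lemma C.1.** For either regression, with probability at least $1-\delta/4$, all of its ellipsoids contain $\theta^*$.

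The second passes from sets to functions.

**Lemma C.2.** Let $p,q$ be the next-state distributions of two valid parameters at $(s,a)$. Let $c\in[1/n,1]$ and $\alpha\in[1/2,1]$. Suppose that
$$|p(U)-q(U)|\le16\big(\sqrt{c\,p(U)}+c^\alpha\big)\quad\text{for all admissible }U.\tag{6}$$
Then $|(p-q)V|\le\sqrt{Lc\,\mathrm{Var}_pV}+Lc^\alpha$ for all $V:\mathcal S\to[0,1]$.

The third shows that the scores become small under every policy. Define
$$\bar e_k=\min\{1,\Lambda e_k+1/n\},\qquad\Gamma_k=\max_\pi\mathbb E_P^\pi\min\Big\{1,\sum_hr^k(s_h,a_h)\Big\}.$$

**Lemma C.3.** On the event of Lemma C.1 for the live regression, the following hold.

(i) For all $k\le k'\le K+1$, the pair $(p,q)=(P,P_{k'})$ satisfies (6) with $c=\bar e_k$ and $\alpha=1$. So does the pair $(P_k,P)$.

(ii) Outside a further event of probability $\delta/2$, we have $\sum_k\Gamma_k=O(L^2\Lambda^2\beta^4)=\tilde O(d^2)$.

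### C.1 Proof of Theorems 5.2 and 5.3

Condition on the events of these lemmas. VN-RFE has only one regression, so its remaining failure probability $\delta/4$ covers all calls to Lemma 5.1.

Let $\bar P$ be the model used for planning. We first find a function $\bar c(s,a)$ for which $(P,\bar P)$ satisfies (6) with $c=\bar c$, and for which
$$\Gamma:=\max_\pi\mathbb E_P^\pi\min\Big\{1,\sum_h\bar c(s_h,a_h)\Big\}$$
is small.

**VN-RFE.** Take $\bar c=\bar e_k$ for the $k$ that minimizes $\Gamma_k$. Lemma C.3 gives (6) with $\alpha=1$, and $\Gamma\le\Lambda\Gamma_k+1/K=\tilde O(d^2/K)$.

**VN-RFE($R$).** Let $k_j$ minimize $\Gamma_k$ within round $j$, and put $\bar c=\min\{1,\sum_jc_{k_j}+1/n\}$. Then
$$\Gamma\le\frac RK\sum_k\Gamma_k+\frac1K=\tilde O(Rd^2/K).$$
If $\bar c(s,a)=1$, then (6) is trivial. Otherwise fix $U$, write $p=P(U|s,a)$, and let $w^{(j)}$ be the frozen width of $U$ at the end of round $j$. Widths never increase, so (2) and Lemma C.1 give
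$$w^{(j)}\le\sqrt{\bar c\,v^{(j-1)}},\qquad v^{(j)}\le p+4w^{(j)}+\bar c .$$
We claim that $v^{(j)}\le64(p+\bar c^{\,1-2^{-j}})$. This holds for $j=0$. If it holds for $j-1$, then
$$w^{(j)}\le8\sqrt{\bar cp}+8\bar c^{\,1-2^{-j}},\qquad\text{and hence}\qquad v^{(j)}\le17p+49\bar c^{\,1-2^{-j}}.$$
This proves the claim. Since $|P(U|s,a)-\bar P(U|s,a)|\le2w^{(R)}$, inequality (6) holds with $\alpha=1-2^{-R}$.

**Planning error.** Fix any policy and reward, and let $X=\sum_h\bar c(s_h,a_h)$. By concavity, $\sum_h\bar c(s_h,a_h)^\alpha\le H^{1-\alpha}X^\alpha$. Let $F$ be the return divided by $H$. Apply Lemmas C.2 and B.2 to $F$ and to $1-F$, with $\lambda=\sqrt\Gamma$:
$$|\mathbb E^\pi_{\bar P}F-\mathbb E^\pi_PF|\le\lambda+5\,\mathbb E_P^\pi\min\{1,LX/\lambda+LH^{1-\alpha}X^\alpha\}\le6L\big(\sqrt\Gamma+H^{1-\alpha}\Gamma^\alpha\big).$$
The last step replaces $X$ by $\min\{1,X\}$ and uses Jensen's inequality.

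An optimal policy for $\bar P$ therefore has suboptimality at most
$$12L\big(H\sqrt\Gamma+H^2(\Gamma/H)^\alpha\big).$$
This is at most $\epsilon$ once $1/\Gamma\ge(24LH/\epsilon)^2+H^{-1}(24LH^2/\epsilon)^{1/\alpha}$. Substituting $1/\alpha=1+1/(2^R-1)$ proves Theorem 5.2. Substituting $\alpha=1$ gives the sample bound of Theorem 5.3.

Each episode of VN-RFE needs one convex quadratic program to select $\theta$, one call to Lemma 5.1 per state-action pair, and the recursion (3). This gives the running time. ∎

### C.2 Proof of Corollary 5.5

For the upper bound, view the problem as an MDP with one action, $H=1$, and next-state distribution $p$ at every state. Scale the features as in A.2. The users send the responses of the frozen regression. The live regression is needed only in the analysis, since the explorer has no choices. By C.1, $\bar c=\Gamma=\tilde O(d^2/n)$.

Let $\mathcal D=\sum_x(p-\hat p)^2/(p+\hat p)$, which dominates the squared Hellinger error. Apply Lemma C.2 to $V=p/(p+\hat p)$. It satisfies $(p-\hat p)V=\mathcal D/2$ and $\mathrm{Var}_pV\le\mathcal D/4$. Solving the resulting inequality gives $\mathcal D=O(L\bar c^{\,1-2^{-R}})$.

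For the lower bound, use the instance of Theorem 4.2 with $\log n$ in place of $\iota$, and take
$$g=10^{-6}m^2/(8R\kappa^2n),\qquad\eta=g^{1-2^{-R}}\le1/4.$$
Conditions (a) and (b) hold. Let $p_a$ be the member of the family closest to $\hat p$ in Hellinger distance, and let $Z$ be the fraction of wrong signs in $a$. As in A.3,
$$4\|\sqrt{\hat p}-\sqrt p\|_2^2\ge\|\sqrt{p_a}-\sqrt p\|_2^2\ge p(F_a)\ge\eta Z/4.$$
By Lemma A.1, $Z>1/8$ with probability greater than $1/3$. ∎

## D Missing Proofs in Appendix C

### D.1 Proof of Lemma C.1

Let $\psi_t,\bar v_t$ be the regressor and weight at step $t$. Let $p_t$ be the conditional mean of the binary response, and let $\varepsilon_t$ be its noise.

For a fixed $u\in\mathbb R^d$, put $x_t=\langle\psi_t,u\rangle/\bar v_t$. Call step $t$ *safe* if $\bar v_t=1$, or if $|x_t|\le1$ and $p_t\le\bar v_t$. Safety is determined before the response. At a safe step, the conditional mean of $e^{x_t\varepsilon_t}$ is at most $e^{x_t^2\bar v_t}$. This follows from Hoeffding's lemma in the first case, and from $e^y\le1+y+y^2$ for $|y|\le1$ in the second.

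Let $s=\beta^2/64$. Take a Euclidean net of the ball of radius $B\sqrt s$, with mesh $\sqrt s/(4n)$ and size at most $(9Bn)^d$. By Ville's inequality and a union bound, with probability $1-\delta/4$,
$$\sum_{t\le T,\ t\text{ safe}}(x_t\varepsilon_t-x_t^2\bar v_t)\le s\quad\text{for all }T\text{ and all net points }u.\tag{7}$$

We argue by induction on the episode. The first ellipsoid contains $\theta^*$. Suppose that the first $k$ do, so that $p_t\le\bar v_t$ throughout the first $k$ episodes. Let $S=\sum_t\psi_t\varepsilon_t/\bar v_t$ over these episodes, and let $\Sigma=\Sigma_{k+1}$. Note that $B^{-2}I\preceq\Sigma\preceq4n^2I$.

If $S\ne0$, some net point $u$ lies within $\Sigma$-distance $\sqrt s/2$ of $\sqrt s\,\Sigma^{-1}S/\|S\|_{\Sigma^{-1}}$. It has $\|u\|_\Sigma\le1.5\sqrt s\le\beta$. Whenever $\bar v_t<1$, this weight is at least an earlier width of the same target. Hence
$$|\langle\psi_t,u\rangle|\le\beta\|\psi_t\|_{\Sigma^{-1}}\le\bar v_t.$$
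All steps are thus safe for $u$, and (7) gives
$$\tfrac12\sqrt s\,\|S\|_{\Sigma^{-1}}\le\langle S,u\rangle\le\|u\|_\Sigma^2+s\le3.25\,s .$$
Therefore $\|\Sigma^{-1}b-\theta^*\|_\Sigma\le\|S\|_{\Sigma^{-1}}+1\le6.5\sqrt s+1\le\beta$. ∎

### D.2 Proof of Lemma C.2

Average $V$ over each class of states with equal feature vectors. Since $p$ and $q$ are constant on each class, this preserves $(p-q)V$ and does not increase $\mathrm{Var}_pV$. So we may assume that the level sets of $V$ are admissible.

Let $\varsigma^2=\mathrm{Var}_pV$, and write $(p-q)V=\int_0^1(p-q)(V>t)\,dt$. Apply (6) to $\{V>t\}$ when $t>pV$, and to its complement when $t<pV$. By Chebyshev's inequality,
$$|(p-q)V|\le16c^\alpha+32\sqrt c\int_0^1\min\{1,\varsigma/t\}\,dt\le16c^\alpha+32\sqrt c\,(1/n+\varsigma\log n).$$
The claim follows because $\sqrt c/n\le c\le c^\alpha$. ∎

### D.3 Proof of Lemma C.3

**(i)** The case $\bar e_k=1$ is trivial. Otherwise, every admissible $U$ has $w^2\le\bar e_kv$ in episode $k$. Let $p$ be either $P(U|s,a)$ or $P_k(U|s,a)$. In both cases $v\le p+4w+\bar e_k$. Solving the quadratic inequality gives
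$$w\le\sqrt{\bar e_kp}+5\bar e_k.$$
Since widths never increase, $|P(U|s,a)-P_{k'}(U|s,a)|\le2w$ for all $k'\ge k$.

**(ii)** Let $X_k=\sum_hr^k(s_h,a_h)$ and $F_k=1-e^{-X_k}$, viewed as functions of a trajectory. Then $\frac12\min\{1,X_k\}\le F_k\le\min\{1,X_k\}$. By (3), $\pi_k$ maximizes $\mathbb E^\pi_{P_k}F_k$ from every initial state.

We have $\sum_h\bar e_k(s_h,a_h)\le\Lambda X_k+1/K$. Combine part (i) with Lemmas C.2 and B.2, using $\lambda=1$. For every $\pi$,
$$\mathbb E^\pi_PF_k\le22L\Lambda\big(\mathbb E^\pi_{P_k}F_k+1/K\big),$$
and the same holds with $P$ and $P_k$ exchanged. Applying the first inequality, then the optimality of $\pi_k$, then the second inequality, gives
$$\Gamma_k=O(L^2\Lambda^2)\big(\mathbb E_P^{\pi_k}F_k+1/K\big).\tag{8}$$

Let $\hat F_k$ be the value of $F_k$ on episode $k$. Any random variable $F\in[0,1]$ satisfies $\mathbb Ee^{-F}\le e^{-\mathbb EF/2}$. Markov's inequality for the resulting supermartingale shows that, with probability $1-\delta/2$,
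$$\sum_k\mathbb E_P^{\pi_k}F_k\le2\sum_k\hat F_k+2\log(2/\delta).\tag{9}$$

Finally we use the elliptical potential argument [1]. For either regression, let $T_k=\operatorname{tr}(\Sigma_k^{-1}(\Sigma_{k+1}-\Sigma_k))$. Its scores along episode $k$ sum to at most $\beta^2T_k$. Also $\det\Sigma_{k+1}\ge(1+T_k)\det\Sigma_k$. Hence
$$\sum_k\min\{1,\beta^2T_k\}\le2\beta^2\sum_k\log(1+T_k)\le2\beta^2d\log(1+B^2n^2)\le\beta^4 .$$
So $\sum_k\hat F_k\le2\beta^4$. Together with (8) and (9), this proves (ii). ∎

### D.4 Proof of Lemma 5.1

Merge the states with equal feature vectors, adding their features. Write $\mathbf a_x=\beta\Sigma^{-1/2}\phi(x|s,a)$ and $p=P_k(\cdot|s,a)$. Let $U^*$ maximize (2), with width $w^*$ and variance bound $v^*$.

We try all $O(\log n)$ values $M=2^i/n\le4$, $i\ge0$. One of them satisfies
$$p(U^*)+1/n\le M\le2(p(U^*)+1/n)\le4v^*.$$
For each $M$, solve the following program to within a factor $0.9$:
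$$\max\sum_{x,y}\langle\mathbf a_x,\mathbf a_y\rangle X_{xy}\quad\text{subject to}\quad X\succeq0,\quad X_{xx}\le1,\quad\sum_xp(x)X_{xx}\le M .$$
For the right $M$, its optimum $\mathrm{OPT}$ is at least $(w^*)^2$.

Draw $G\sim\mathcal N(0,X)$, and set $f_x=\sqrt{X_{xx}}\operatorname{sign}(G_x)$. Nesterov's inequality [15] states that $\mathbb E[ff^\top]\succeq\frac2\pi X$. The matrix $ff^\top$ is feasible, so its objective lies in $[0,\mathrm{OPT}]$, with mean at least $0.57\,\mathrm{OPT}$. Thus $\|\sum_xf_x\mathbf a_x\|_2\ge w^*/2$ with probability at least $0.4$.

Repeat this $O(\log(1/\delta'))$ times. Return the best of all the sets $\{f>t\}$ and $\{-f>t\}$ with $t\in(0,1)$, and let $e$ be its score. If $e=1$, we are done.

Otherwise, consider a successful $f$. Each of its level sets has $w^2\le ev$ and $p(U)+1/n\le2M/t^2$. So its width satisfies
$$w\le\min\{\sqrt e,\ \sqrt{2eM}/t+2e\}.$$
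Since $f=\int_0^1(\mathbf 1\{f>t\}-\mathbf 1\{-f>t\})\,dt$, splitting the integral at $1/n$ gives
$$w^*/2\le2\big(\sqrt e/n+\sqrt{2eM}\log n+2e\big).$$
Using $1/n\le M\le4v^*$, we find that either $(w^*)^2/v^*=O(e\log^2n)$ or $w^*=O(e)$. The score of $U^*$ is at most $(w^*)^2/v^*$. It is also at most $w^*$, because $v^*\ge\min\{1,w^*\}$. In both cases it is $O(e\log^2n)$. ∎
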